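# Almost sure convergence of posterior distributions for non-nested sampling of a signal in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radar echo in Gaussian white noise is recorded through its averages over $N$ equal time intervals. For a continuous signal model and a continuous, compactly supported prior density, Lasanen showed that the posterior distributions converge almost surely along $N=2^n$. We determine all sets of sampling frequencies for which this holds: the number of frequencies per octave must be bounded. Along such sets we prove almost sure convergence in total variation for every prior and measurable signal $s$ such that the prior mean of $\log(6+\|s\|)/\sqrt{\log\log(6+\|s\|)}$ is finite. For a class of sequences that includes $N=2^n+1$, no weaker condition on the size of the signal suffices.

## 1. Introduction

The range and motion of a piece of space debris are estimated from a weak radar echo [1]. The echo is a function $s(X)\in L^2([0,T])$ of the unknown parameters $X$, and the receiver adds Gaussian white noise $\epsilon$ to it. From the analog signal $Z=s(X)+\epsilon$, an idealized instrument stores the averages

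$$
Z_N=\frac NT\sum_{i=0}^{N-1}Z(1_{I_i})1_{I_i},\qquad I_i=(iT/N,(i+1)T/N). \tag{1}
$$

We call $N$ the sampling frequency. Let $\mu_N$ and $\mu$ be the posterior distributions of $X$ given $Z_N$ and $Z$. An experiment produces only one realization of the noise, so we ask whether $\mu_N\to\mu$ almost surely.

Lasanen [2, Theorem 4] proved this along $N=2^n$, for densities and for probabilities of Borel sets. There $X\in\mathbb R^4$ has a continuous density with compact support, $s$ is continuous, and the normalizing integrals are assumed to stay away from zero. The proof uses martingales, which are available because each grid refines the previous one. Increasing sigma algebras are also assumed in the general theory of Piiroinen [3].

Lassas, Saksman and Siltanen [4] allow non-nested measurements, for linear smoothing forward maps and exponentially integrable priors. Approximations of the forward map or of the unknown are treated in [5], [6]. Averaged effects of sampling have been studied through the mean square error of the Kalman filter [7] and through mutual information [8]. To our knowledge, neither the admissible frequencies nor the required integrability has been determined for almost sure posterior convergence.

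Theorem 3 addresses both questions. The conclusion of [2] holds along a set $\mathcal N$ of frequencies, for all models allowed there, if and only if

$$
\sup_{j\ge0}\ \#\big(\mathcal N\cap[2^j,2^{j+1})\big)<\infty. \tag{2}
$$

Under (2) the convergence holds in total variation, $X$ may take values in any measurable space, and $s$ need only be measurable. The one remaining assumption is that $\Psi(\|s(X)\|)$ is integrable, where

$$
\Psi(r)=\frac{\log(6+r)}{\sqrt{\log\log(6+r)}}.
$$

The constant 6 makes $\Psi$ increasing. No moment is needed along $2^n$, but along $2^n+1$ this moment is the exact requirement on the size of the signal. A classical example of such dependence on the arithmetic of the grids is the almost everywhere convergence of Riemann sums [9], [10].

We compare non-nested averages with dyadic ones through a square function, an idea taken from [11]. The main step is a decomposition of the prior (Lemma 1), which uses Prékopa's theorem [12]. The factor $\sqrt{\log\log}$ comes from the Gaussian improvement of Markov's inequality of Eldan and Lee [13] and Lehec [14], in the sharp form given in [15]. Our use of Gaussian entropy bounds to prove divergence is in the spirit of [16].

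## 2. The direct problem

Let $X$ take values in a measurable space $E$ and have the prior distribution $\pi$. Let $s:E\to L^2([0,T])$ be measurable. The noise is a centered Gaussian process, independent of $X$, for which $\epsilon(f)$ and $\epsilon(g)$ have covariance $\sigma^2(f,g)$. Rescaling time and amplitude preserves all our assumptions, so we take $T=\sigma=1$. The norm of $L^2=L^2([0,1])$ is $\|\cdot\|$, and $C$ denotes constants that may change from line to line.

Let $P_N$ be the orthogonal projection onto the space $M_N$ of functions that are constant on the intervals in (1). Put $Q_j=P_{2^j}$ for $j\ge0$ and $Q_j=0$ for $j<0$.

We identify $Z$ with its sequence of Haar coefficients. We set $Z(f)=\lim_jZ(Q_jf)$ where the limit exists, which is almost surely for each $f$, and $Z(f)=0$ elsewhere. This version is jointly measurable in $Z$ and $f$. It is almost surely linear on any given finite-dimensional subspace. Denote

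$$
L(f)=\exp\big(Z(f)-\tfrac12\|f\|^2\big).
$$

Let $\mathbb P$ be the law of $\epsilon$, with expectation $\mathbb E$. By the Cameron–Martin formula [17], the law of $f+\epsilon$ is $L(f)\mathbb P$. Since $L>0$, the laws of $\epsilon$, of $s(X)+\epsilon$ and of $s_0+\epsilon$ for any $s_0\in L^2$ have the same null sets. We may therefore compute under $\mathbb P$, and "almost surely" refers to any of these laws.

For an orthogonal projection $R$, let $\mathcal F(R)$ be the completed sigma algebra generated by $Z(Rf)$, $f\in L^2$. Gaussian integration gives

$$
\mathbb E[L(f)\mid\mathcal F(R)]=L(Rf), \tag{3}
$$

$$
\mathbb E\big(\sqrt{L(f)}-\sqrt{L(g)}\big)^2=2-2e^{-\|f-g\|^2/8}\le\tfrac14\|f-g\|^2. \tag{4}
$$

The pair $(X,s(X)+\epsilon)$ has the density $L(s(x))$ with respect to $\pi\otimes\mathbb P$. Together with (3), this shows that the posterior distributions are

$$
\mu_N(dx)=\frac{L(P_Ns(x))}{\Gamma_N}\pi(dx),\qquad \mu(dx)=\frac{L(s(x))}{\Gamma}\pi(dx), \tag{5}
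$$

where $\Gamma_N=\int L(P_Ns)\,d\pi$ and $\Gamma=\int L(s)\,d\pi$. These integrals are positive and have mean one, so (5) is almost surely well defined. Writing

$$
d_N=\int|L(P_Ns)-L(s)|\,d\pi,
$$

we have

$$
|\Gamma_N-\Gamma|\le d_N,\qquad \|\mu_N-\mu\|_{TV}\le2d_N/\Gamma. \tag{6}
$$

We first record what standard arguments give.

**Theorem 1.** *For every $\pi$ and every measurable $s$, the following hold.*

*(i) $\mathbb Ed_N\to0$ as $N\to\infty$.*

*(ii) $d_{2^j}\to0$ almost surely.*

*(iii) If $\sup_x\|s(x)-P_Ns(x)\|=o((\log N)^{-1/2})$, then $d_N\to0$ almost surely along all integers.*

**Proof.** By (4) and the Cauchy–Schwarz inequality, $\mathbb E|L(f)-L(g)|\le\min(2,\|f-g\|)$. Since $P_N\to I$ strongly, dominated convergence gives (i).

By Fubini's theorem, almost surely $L(Q_js(x))\to L(s(x))$ for $\pi$-almost every $x$. The non-negative martingale $\Gamma_{2^j}$ converges almost surely, and its limit is $\Gamma$ by (i). Scheffé's lemma gives (ii).

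For (iii), fix $\alpha>0$ and note that

$$
|L(f)-L(g)|\le(e^\alpha-1)L(g)+(L(f)+L(g))1_{\{|\log(L(f)/L(g))|>\alpha\}}.
$$

Put $r=\|f-g\|$. Under $L(f)\mathbb P$ and $L(g)\mathbb P$, the logarithm has the laws $N(\pm r^2/2,r^2)$. If $r^2\le\alpha$, the last term thus has mean at most $4e^{-\alpha^2/(8r^2)}$. For $f=P_Ns(x)$ and $g=s(x)$, this is $O(N^{-2})$ uniformly in $x$. Hence $\limsup_N d_N\le(e^\alpha-1)\Gamma$ almost surely, and we let $\alpha\to0$. ∎

Part (iii) covers signals of uniformly bounded variation. For general signals we replace the sampling projections by nearby projections that are nested at long distances. We write $Q\le R$ when the range of $Q$ is contained in that of $R$.

**Theorem 2.** *Let $2^j\le N_j<2^{j+1}$ and $\Pi_j=P_{N_j}$ for $j\ge0$. For each integer $\ell\ge0$ there are orthogonal projections $R_j$ such that*

$$
Q_{j-\ell}\le R_j\le Q_{j+\ell} \tag{7}
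$$

*and, with an absolute constant $C$,*

$$
\sum_{j\ge0}\|(\Pi_j-R_j)f\|^2\le C2^{-\ell/2}\|f\|^2,\qquad f\in L^2. \tag{8}
$$

**Proof.** Let $N\le N'$ and $g\in M_N$. Let $U$ be the union of the cells of the grid $N'$ that contain a point of the grid $N$ in their interior. Then $g=P_{N'}g$ outside $U$, and each cell of the grid $N$ meets $U$ in measure at most $2/N'$. Thus

$$
\|g-P_{N'}g\|^2\le\int_Ug^2\le\frac{2N}{N'}\|g\|^2.
$$

Consequently, for all integers $r\ge0$,

$$
\|(I-\Pi_j)Q_{j-r}\|\le2^{1-r/2},\qquad\|(I-Q_{j+r})\Pi_j\|\le2^{1-r/2}. \tag{9}
$$

The same bounds hold for the adjoints.

Fix $j$, and put $D=Q_{j+\ell}-Q_{j-\ell}$ and $S=D\Pi_jD$. Let $S'$ be the spectral projection of $S$ for the interval $[1/2,1]$. Then $S'\le D$, so $R_j=Q_{j-\ell}+S'$ is an orthogonal projection satisfying (7). By (9), the operator

$$
(I-D)\Pi_jD=(I-Q_{j+\ell})\Pi_jD-Q_{j-\ell}(I-\Pi_j)D
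$$

has norm at most $4\cdot2^{-\ell/2}$. So does $S-S^2=D\Pi_j(I-D)\Pi_jD$. Since $|t-1_{[1/2,1]}(t)|\le2t(1-t)$ on $[0,1]$, we get $\|S-S'\|\le8\cdot2^{-\ell/2}$. Therefore

$$
\|(\Pi_j-R_j)D\|\le12\cdot2^{-\ell/2}.
$$

Let $\Delta_i=Q_i-Q_{i-1}$. The operator $(\Pi_j-R_j)\Delta_i$ equals $(\Pi_j-I)\Delta_i$ for $i\le j-\ell$, and $\Pi_j\Delta_i$ for $i>j+\ell$. Using (9) in these two cases, we obtain

$$
\|(\Pi_j-R_j)f\|\le12\sum_{i\ge0}2^{-\max(\ell,|i-j|)/2}\|\Delta_if\|.
$$

Now $\sum_{r\in\mathbb Z}2^{-\max(\ell,|r|)/2}\le C2^{-\ell/4}$ and $\sum_i\|\Delta_if\|^2=\|f\|^2$. Young's convolution inequality gives (8). ∎

## 3. Convergence results

We call a sequence of positive integers $N_1<N_2<\cdots$ *geometric with small common divisors* if there are constants $1<\lambda\le\Lambda$, $0\le\gamma<1$ and $C_0$ such that

$$
\lambda\le N_{n+1}/N_n\le\Lambda\quad\text{for all }n,\qquad\gcd(N_m,N_n)\le C_0N_n^\gamma\quad\text{for }m<n. \tag{10}
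$$

An example is $N_n=2^n+1$. Indeed, $\gcd(N_m,N_n)$ divides both $2^m+1$ and $2^{n-m}-1$, so its square is at most $2N_n$.

**Theorem 3.** *Let $\mathcal N$ be an infinite set of positive integers. All limits are taken as $N\to\infty$ in $\mathcal N$.*

*(a) Suppose that (2) holds. Let $\pi$ be any prior and $s$ any measurable signal with*

$$
\int\Psi(\|s(x)\|)\,\pi(dx)<\infty. \tag{11}
$$

*Then $d_N\to0$ and $\|\mu_N-\mu\|_{TV}\to0$ almost surely. For each $x$, the densities (5) at $x$ converge almost surely.*

*(b) Suppose that (2) fails. Then there is $f\in C([0,1])$ with the following property. If $s(x)=x_1f$ and $\pi$ is any prior on $\mathbb R^4$ under which $x_1$ is not almost surely constant, then for some half-space $B$ the sequence $\mu_N(B)$ almost surely has no limit.*

*(c) Suppose that $\mathcal N$ is geometric with small common divisors. Let $\pi$ be any prior, and let $\rho:E\to[0,\infty)$ be measurable with $\int\Psi(\rho)\,d\pi=\infty$. Then there are a measurable $s$ with $\|s\|\le\rho$ and a measurable set $B$ such that $\mu_N(B)$ almost surely has no limit.*

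In (b) we may take a continuous prior density with compact support, and the model then satisfies the assumptions of [2]. Also, (10) implies (2). For sequences satisfying (10), parts (a) and (c) thus show that almost sure convergence holds for all signals with $\|s\|\le\rho$ if and only if $\Psi(\rho)$ is integrable.

We prove (a) here, and (b) and (c) in Section 4. The difficulty in (a) is to show that large signals do not carry much posterior mass at exceptional frequencies.

**Theorem 4.** *Let $\Pi_j$ be as in Theorem 2 and assume (11). Then, almost surely,*

$$
\lim_{r\to\infty}\limsup_{j\to\infty}\int_{\{\|s\|>r\}}L(\Pi_js)\,d\pi=0.
$$

We use two known results. Let $\overline\Phi$ be the tail function of the standard normal law.

* Prékopa's theorem [12]: if $\phi\ge0$ is log-concave on $\mathbb R^d\times\mathbb R$, then $u\mapsto\int\phi(w,u)\,dw$ is log-concave.
* Theorem 1.4 of [15], which its authors also credit to van Handel: if $w$ is a standard Gaussian vector in $\mathbb R^d$, $\log F:\mathbb R^d\to\mathbb R$ is convex and $\mathbb EF(w)=1$, then

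$$
\mathbb P(F(w)\ge y)\le\overline\Phi\big(\sqrt{2\log y}\big)\le\frac1{y\sqrt{\log y}},\qquad y>1. \tag{12}
$$

They apply to integrated likelihoods for the following reason. Let the range of the orthogonal projection $R$ lie in a finite-dimensional space $M$, and let $w\in M$ be the Gaussian vector with $(w,f)=Z(f)$ for $f\in M$. For a non-zero finite measure $\nu$,

$$
\int L(Rs)\,d\nu=\int\exp\big((w,Rs)-\tfrac12\|Rs\|^2\big)d\nu\le\nu(E)e^{\|w\|^2/2}. \tag{13}
$$

By Hölder's inequality, the logarithm of this integral is a finite convex function of $w$.

For projections satisfying (7), Doob's inequality gives a maximal estimate with a constant of order $\ell$. The next lemma gains a factor of almost $\log\ell$ by removing a deterministic part of the prior at each frequency.

**Lemma 1.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$ and $\ell=2^k$, let the orthogonal projections $R_j$, $j\ge0$, satisfy (7), and let $\nu$ be a measure on $E$ of finite mass $p$. Then there are non-random measurable sets $A_j\subset E$ such that*

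$$
\sum_j\nu(A_j)\le C\ell p \tag{14}
$$

*and such that $Y=\sup_j\int_{E\setminus A_j}L(R_js)\,d\nu$ satisfies*

$$
\mathbb E\min\{1,(Y-2k^{-2})_+\}\le C\ell p\,\frac{(\log k)^2}{k}. \tag{15}
$$

**Proof.** We may assume $p>0$. Put $\eta=2^{-k/4}$ and $\delta=k^{-3}$, and define

$$
G_i=\int L(Q_is)\,d\nu,\qquad F_j=\int L(R_js)\,d\nu,\qquad\Omega_i=\{G_m\le\eta^2\text{ for all }m\le i\}.
$$

Let $\Omega_\infty=\bigcap_i\Omega_i$.

By (7), $R_j\le R_{j+2\ell}$. Doob's inequality on each residue class modulo $2\ell$ gives

$$
\mathbb P\big(\sup_j\mathbb E[\xi\mid\mathcal F(R_j)]>y\big)\le2\ell\,\mathbb E\xi/y \tag{16}
$$

for $\xi\ge0$ and $y>0$. By (3), this applies to $F_j$, and $G_i$ is a martingale. Hence, for large $k$,

$$
\mathbb P\big(\sup_jF_j>k\big)\le2\ell p/k,\qquad\mathbb P(\Omega_\infty^c)\le p/\eta^2\le\ell p/k. \tag{17}
$$

*Step 1. The decomposition.* Let $\mathbb P_x=L(s(x))\mathbb P$ and $B_j=\Omega_{j-\ell}\cap\{F_j>\eta\}$. Define

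$$
c_i(x)=\mathbb P_x(\Omega_i),\qquad b_j(x)=\mathbb P_x(B_j),\qquad e_j(x)=\mathbb P_x(B_j\cap\Omega_{j+\ell}).
$$

The sequence $c_i(x)$ is non-increasing, and

$$
b_j\le e_j+c_{j-\ell}-c_{j+\ell}. \tag{18}
$$

By (7), $B_j\in\mathcal F(R_j)$ and $B_j\cap\Omega_{j+\ell}\in\mathcal F(Q_{j+\ell})$. Thus (3) and Fubini's theorem give

$$
\int e_j\,d\nu=\mathbb E[G_{j+\ell}1_{B_j\cap\Omega_{j+\ell}}]\le\eta^2\mathbb P(B_j)\le\eta\,\mathbb E[F_j1_{B_j}]=\eta\int b_j\,d\nu.
$$

We have $\eta\le1/2$ and $\sum_j(c_{j-\ell}-c_{j+\ell})\le2\ell$. Integrating (18) and summing over $j$, we find

$$
\sum_j\int b_j\,d\nu\le4\ell p,\qquad\sum_j\int e_j\,d\nu\le4\eta\ell p. \tag{19}
$$

For each $j$, split $E$ into the three sets

$$
\begin{aligned}
U_j&=\{c_{j-\ell}<2\delta\},\\
A_j&=\{c_{j-\ell}\ge2\delta,\ c_{j-\ell}-b_j<\delta\},\\
V_j&=\{c_{j-\ell}\ge2\delta,\ c_{j-\ell}-b_j\ge\delta\}.
\end{aligned}
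$$

*Step 2. The sets $A_j$.* If $x\in A_j$, then $c_{j+\ell}(x)<e_j(x)+\delta$ by (18). So either $e_j(x)>\delta$ or $c_{j+\ell}(x)<2\delta\le c_{j-\ell}(x)$. For fixed $x$, the second case occurs for at most $2\ell$ indices $j$. By (19),

$$
\sum_j\nu(A_j)\le4\eta\ell p/\delta+2\ell p\le C\ell p.
$$

This proves (14).

*Step 3. The sets $U_j$.* Let $\theta(x)$ be the first $i\ge-\ell$ with $c_i(x)<2\delta$, and put $\theta(x)=\infty$ if there is none. The random variable

$$
\xi=\int_{\{\theta<\infty\}}1_{\Omega_{\theta(x)}}L(s(x))\,\nu(dx)
$$

has mean at most $2\delta p$. If $x\in U_j$, then $\theta(x)\le j-\ell$, so $\Omega_{\theta(x)}\in\mathcal F(R_j)$. By (3),

$$
\mathbb E[\xi\mid\mathcal F(R_j)]\ge\int_{U_j}1_{\Omega_{\theta(x)}}L(R_js(x))\,\nu(dx)\ge1_{\Omega_\infty}\int_{U_j}L(R_js)\,d\nu.
$$

Now (16) yields

$$
\mathbb P\Big(\Omega_\infty\cap\Big\{\sup_j\int_{U_j}L(R_js)\,d\nu>k^{-2}\Big\}\Big)\le4\ell p/k. \tag{20}
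$$

*Step 4. The sets $V_j$.* Fix $j$ and $x\in V_j$, and write $c=c_{j-\ell}(x)$ and $b=b_j(x)$. Consider

$$
H(u)=\mathbb P_x\big(\Omega_{j-\ell}\cap\{\log F_j\le u\}\big).
$$

By (13), $\log F_j$ and all $\log G_i$ with $i\le j-\ell$ are convex functions of one vector $w\in M_{2^{j+\ell}}$. The event in the definition of $H$ is therefore a convex set in the pair $(w,u)$. Under $\mathbb P_x$, the vector $w$ has a Gaussian density. By Prékopa's theorem, $H$ is log-concave.

Take $u_0=\log\eta$, $u_1=-2\log k$ and $u_2=\log k$. If $k_0$ is large enough, then $u_1-u_0\ge k/10$. We have $H\le c$ and $H(u_0)=c-b\ge\delta$. Concavity of $\log H$ gives

$$
H(u_2)-H(u_1)\le c\log\frac{H(u_2)}{H(u_1)}\le\frac{u_2-u_1}{u_1-u_0}\,c\log\frac c{c-b}.
$$

Furthermore,

$$
c\log\frac c{c-b}=b\log\frac c{c-b}+(c-b)\log\Big(1+\frac b{c-b}\Big)\le b\Big(\log\frac1\delta+1\Big).
$$

Hence $H(u_2)-H(u_1)\le Cb(\log k)^2/k$. By (3) and (19), the random variable

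$$
W=\sum_j1_{\Omega_{j-\ell}\cap\{k^{-2}<F_j\le k\}}\int_{V_j}L(R_js)\,d\nu
$$

satisfies $\mathbb EW\le C\ell p(\log k)^2/k$.

*Step 5. Conclusion.* Discard the events in (17) and (20), whose total probability is at most $7\ell p/k$. On the remaining event, the integral of $L(R_js)$ over $U_j$ is at most $k^{-2}$ for every $j$. The integral over $V_j$ is at most $k^{-2}$ if $F_j\le k^{-2}$, and at most $W$ otherwise. So $Y\le2k^{-2}+W$ on this event, and (15) follows. ∎

**Proof.** (Theorem 4) Put

$$
E_k=\{x:2^{2^k/8}<\|s(x)\|\le2^{2^k/4}\},\qquad p_k=\pi(E_k),\qquad k\ge1. \tag{21}
$$

On $E_k$ the function $\Psi(\|s\|)$ is comparable to $2^k/\sqrt k$. Thus (11) is equivalent to

$$
\sum_k2^kp_k/\sqrt k<\infty. \tag{22}
$$

For $k\ge k_0$, let $R_{j,k}$ be the projections of Theorem 2 with $\ell=2^k$. Set

$$
\Theta_j=\sum_{k\ge k_0}\int_{E_k}\Big(\sqrt{L(\Pi_js)}-\sqrt{L(R_{j,k}s)}\Big)^2d\pi.
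$$

Since $2^{-\ell/2}\|s\|^2\le1$ on $E_k$, the bounds (4) and (8) give $\sum_j\mathbb E\Theta_j\le C$. Therefore $\Theta_j\to0$ almost surely.

Apply Lemma 1 to $R_{j,k}$ and to the restriction of $\pi$ to $E_k$. This gives sets $A_{j,k}\subset E_k$ and random variables $Y_k$. By (22), the right-hand sides of (15) are summable in $k$. Hence

$$
\lim_{K\to\infty}\sum_{k\ge K}Y_k=0\quad\text{almost surely}. \tag{23}
$$

We treat the removed sets for all $k$ together. Let $A_j^*=\bigcup_{k\ge k_0}A_{j,k}$ and $q_j=\pi(A_j^*)$. Indices with $q_j=0$ can be ignored. By (14) and (22), the numbers

$$
r_j=\sum_{k\ge k_0}k^{-1/2}\pi(A_{j,k})
$$

are summable.

Also by (22), there is $C_1\ge1$ such that $\sum_{k>t}p_k\le C_12^{-t/2}$ for all $t\ge0$. Choose $t=2\log_2(2C_1/q_j)$. The sets $A_{j,k}$ with $k\le t$ then have total mass at least $q_j/2$, so $r_j\ge q_j/(2\sqrt t)$. It follows that

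$$
\sum_j\frac{q_j}{\sqrt{\log(2C_1/q_j)}}<\infty, \tag{24}
$$

and in particular $q_j\to0$.

Fix $\alpha>0$. Once $q_j<\alpha$, we obtain from (12) and (13) that

$$
\mathbb P\Big(\int_{A_j^*}L(\Pi_js)\,d\pi\ge\alpha\Big)\le\frac{q_j}{\alpha\sqrt{\log(\alpha/q_j)}}.
$$

These probabilities are summable by (24). By the Borel–Cantelli lemma, $\int_{A_j^*}L(\Pi_js)\,d\pi\to0$ almost surely.

Finally, $a\le2b+2(\sqrt a-\sqrt b)^2$ for $a,b\ge0$. For $K\ge k_0$ this gives

$$
\int_{\bigcup_{k\ge K}E_k}L(\Pi_js)\,d\pi\le\int_{A_j^*}L(\Pi_js)\,d\pi+2\sum_{k\ge K}Y_k+2\Theta_j.
$$

Let $j\to\infty$ and then use (23). ∎

**Proof.** (Theorem 3(a)) By (2), the set $\mathcal N$ is covered by finitely many sequences $(N_j)$ with $2^j\le N_j<2^{j+1}$. It is enough to treat one of them.

For $\ell=0$ we have $R_j=Q_j$ in Theorem 2. So (4) and (8) give, for every integer $r\geq1$,

$$
\mathbb E\sum_j\int_{\{\|s\|\le r\}}\Big(\sqrt{L(\Pi_js)}-\sqrt{L(Q_js)}\Big)^2d\pi\le Cr^2.
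$$

By Theorem 1(ii), $\sqrt{L(Q_js)}\to\sqrt{L(s)}$ in $L^2(\pi)$ almost surely. Hence, almost surely, $\sqrt{L(\Pi_js)}\to\sqrt{L(s)}$ in $L^2(\{\|s\|\le r\},\pi)$, and the squares converge in $L^1$. Consequently,

$$
\limsup_jd_{N_j}\le\limsup_j\int_{\{\|s\|>r\}}L(\Pi_js)\,d\pi+\int_{\{\|s\|>r\}}L(s)\,d\pi.
$$

The right-hand side tends to zero as $r\to\infty$, by Theorem 4 and the finiteness of $\Gamma$. Now (6) gives convergence in total variation, and also $\Gamma_N\to\Gamma$.

Applying the result to the point mass at $x$ gives $L(P_Ns(x))\to L(s(x))$ almost surely. So the densities at $x$ converge. ∎

## 4. Divergence results

By Theorem 1(i), $\mu_N\to\mu$ almost surely along some subsequence of $\mathcal N$. To show that $\mu_N(B)$ has no limit, it therefore suffices to show that it does not tend to $\mu(B)$.

We first let many frequencies share an octave. Each of them moves part of a pure tone to a different alias frequency, where it meets different noise.

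We use two facts about centered Gaussian families [18, Chapter 3]. By Sudakov's inequality, $m$ such variables with mutual $L^2$ distances at least $a$ have expected maximum at least $a\sqrt{\log m}/C$. By the Fernique–Landau–Shepp theorem, a Gaussian sequence that is bounded with positive probability has an integrable supremum of absolute values.

**Proof.** (Theorem 3(b)) Let $\mathcal N_j=\mathcal N\cap[2^j,2^{j+1})$, and consider the indices $j\ge2$ for which this set is non-empty. Put $b=2^{j-2}$ and $f_j(t)=\cos(2\pi bt)$.

Write $\phi_m(t)=e^{2\pi imt}$ and $a(u)=\int_0^1e^{2\pi iut}dt$. Summation over the cells shows that

$$
\int_0^1(P_N\phi_m)\overline{\phi_{m'}}\,dt=
\begin{cases}a(m/N)\overline{a(m'/N)},&N\mid m-m',\\0,&\text{otherwise.}\end{cases}
$$

Let $N<N'$ belong to $\mathcal N_j$, and put $u=b/N\in(1/8,1/4]$. The Fourier coefficient of $P_Nf_j$ at $N-b$ has modulus

$$
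\frac{\sin^2\pi u}{2\pi^2u(1-u)}\ge\frac1{40}.
$$

The same coefficient of $P_{N'}f_j$ vanishes, because $N'$ divides neither $N$ nor $N-2b$. Thus $\|P_Nf_j-P_{N'}f_j\|\ge1/40$. Sudakov's inequality gives

$$
\mathbb E\max_{N\in\mathcal N_j}|Z(P_Nf_j)|\ge C^{-1}\sqrt{\log\#\mathcal N_j}.
$$

The maps $f\mapsto\mathbb E\max_{N\in\mathcal N_j}|Z(P_Nf)|$ are continuous seminorms on $C([0,1])$. Since (2) fails, they are not uniformly bounded on the unit ball. By the uniform boundedness principle, some $f\in C([0,1])$ satisfies $\mathbb E\sup_{N\in\mathcal N}|Z(P_Nf)|=\infty$. The sequence $z_N=Z(P_Nf)$, $N\in\mathcal N$, is then almost surely unbounded.

Choose $v$ with $\pi(x_1>v)>0$ and $\pi(x_1<v)>0$, and let $B=\{x_1>v\}$. The density of $\mu_N$ with respect to $\pi$ is proportional to

$$
\exp\big((x_1-v)z_N-\tfrac12x_1^2\|P_Nf\|^2\big).
$$

Along a subsequence with $z_N\to+\infty$, its integral over $B^c$ is eventually at most one. Its integral over $B$ tends to infinity by Fatou's lemma. So $\mu_N(B)\to1$ along this subsequence. Likewise $\mu_N(B)\to0$ along a subsequence with $z_N\to-\infty$. Almost surely one of these cases occurs, whereas $0<\mu(B)<1$. ∎

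Finally, we show that the moment (11) is sharp. A signal of norm $r$ can be arranged so that about $\log r$ successive grids see mutually orthogonal functions. Each of these grids then has an independent chance of giving it a large likelihood.

**Proof.** (Theorem 3(c)) Choose $\kappa\in(0,1)$ such that $\Lambda^\kappa\le2^{1/8}$ and $\Lambda^\kappa<\lambda^{1-\gamma}$. The index sets

$$
J_k=\{n:2^k\le n<(1+\kappa)2^k\}
$$

are disjoint, and $\kappa2^k\le\#J_k\le2^k$. We only consider $k\ge k_1$, where $k_1$ is sufficiently large.

*Step 1. Separated grid points.* Let $N^-$ and $N^+$ be the smallest and largest $N_n$ with $n\in J_k$. Then $N^-\ge\lambda^{2^k-1}$ and $N^+/N^-\le\Lambda^{\kappa2^k}$. For distinct $m,n\in J_k$, (10) gives

$$
\frac{\gcd(N_m,N_n)}{N_n}\le C\big(\Lambda^\kappa\lambda^{\gamma-1}\big)^{2^k}\le2^{-k-2}.
$$

Put $\beta=2^{-k-3}$ and $w=\beta/N^+$. As $i$ runs through $0,\dots,N_n-1$, the numbers $iN_m/N_n$ modulo one are equally distributed over the multiples of $\gcd(N_m,N_n)/N_n$. The proportion of them at distance less than $\beta$ from an integer is at most $2\beta+2^{-k-2}=2^{-k-1}$.

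Summing over $m$, we see that at least half of the points $i/N_n$ have distance at least $w$ from all the grids $N_m$ with $m\in J_k\setminus\{n\}$.

*Step 2. Functions seen by one grid of the block.* Let $\chi_{a,r}=1_{(a-r,a)}-1_{(a,a+r)}$. In increasing order of $n\in\bigcup_{k\ge k_1}J_k$, we choose one of the points from Step 1, say $a_n\ne0$, and put

$$
h_n=\sqrt{N_n/2}\;\chi_{a_n,1/N_n},\qquad g_n=\frac{\chi_{a_n,w}}{w\sqrt{2N_n}}.
$$

We require that $(a_n-1/N_n,a_n+1/N_n)$ contains no jump of an earlier function $h_{n'}$. Each earlier function has at most three jumps, so this excludes at most $6n$ points. The choice is possible because $N_n/2>6n+1$.

Each $h_n$ has norm one and mean zero, and the earlier functions are constant on the interval that carries it. The $h_n$ are therefore orthonormal. For $m\in J_k\setminus\{n\}$, the function $g_n$ is carried by a single cell of the grid $N_m$, and it has mean zero. Hence

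$$
P_{N_n}g_n=h_n,\qquad P_{N_m}g_n=0,\qquad\|g_n\|^2=\frac1{wN_n}\le2^{k+3}\,2^{2^k/8}. \tag{25}
$$

*Step 3. The signal.* Define $E_k$ and $p_k$ by (21), with $\rho$ in place of $\|s\|$. Take $k_1$ so large that $B=\{\rho\le2^{2^{k_1}/8}\}$ has positive prior probability. Let $\mathcal K$ be the set of $k\ge k_1$ with $p_k\ge4^{-k}$. The series (22) diverges by assumption, and its terms outside $\mathcal K$ have a finite sum. Thus

$$
\sum_{k\in\mathcal K}2^kp_k/\sqrt k=\infty. \tag{26}
$$

For $k\in\mathcal K$, put $t_k=\sqrt{2\log(1/p_k)}\le2\sqrt k$ and define

$$
s(x)=t_k\sum_{n\in J_k}g_n,\qquad x\in E_k.
$$

Set $s=0$ elsewhere. By (25), for $k\in\mathcal K$ and $x\in E_k$ we have

$$
\|s(x)\|\le2\sqrt k\,2^k\,2^{(k+3)/2}\,2^{2^k/16}\le2^{2^k/8}<\rho(x),
$$

and $P_{N_n}s(x)=t_kh_n$ for all $n\in J_k$.

*Step 4. Divergence.* The events $\{Z(h_n)\ge t_k\}$, with $k\in\mathcal K$ and $n\in J_k$, are independent. Their probabilities satisfy

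$$
\overline\Phi(t_k)\ge\frac{e^{-t_k^2/2}}{C(1+t_k)}\ge\frac{p_k}{C\sqrt k}.
$$

By (26) and the second Borel–Cantelli lemma, almost surely infinitely many of them occur. On such an event,

$$
\int_{E_k}L(P_{N_n}s)\,d\pi=p_k\exp\big(t_kZ(h_n)-\tfrac12t_k^2\big)\ge1.
$$

For each integer $r$, the set $\{\rho\le r\}$ meets only finitely many $E_k$. Theorem 3(a) applies to the restriction of $\pi$ to this set, where $s$ is bounded. Therefore, almost surely,

$$
\limsup_n\Gamma_{N_n}\ge1+\int_{\{\rho\le r\}}L(s)\,d\pi.
$$

Letting $r\to\infty$ gives $\limsup_n\Gamma_{N_n}\ge1+\Gamma$. Since $s=0$ on $B$, we conclude that almost surely

$$
\liminf_n\mu_{N_n}(B)\le\frac{\pi(B)}{1+\Gamma}<\frac{\pi(B)}\Gamma=\mu(B).\qquad∎
$$
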